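# Optimal rates for reconstructing a wide isotonic matrix under an unknown partial order in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe noisy, uniformly sampled entries of a matrix in $[0,1]^{n\times d}$, with on average $\lambda\le 1$ observations per entry. We only know that its columns are isotonic for some partial order on the rows. We construct a single polynomial-time estimator which, for every partial order and all $d\ge n$, attains up to polylogarithmic factors the minimax squared Frobenius risk of a statistician who is told the order. Such a guarantee was known for total orders. In particular, for $d\ge n$, monotone functions of a fixed number of independent unobserved skills are estimated at the same rate as if the skills were observed. For $d<n$, the additional risk is at most $n\sqrt d/\lambda$ up to polylogarithmic factors. In the Gaussian model, low-degree polynomials cannot avoid this term over all partial orders. The procedure iterates projections onto convex confidence sets built from masks of the current estimate.

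## 1. Introduction

In crowdsourcing and in educational testing, $n$ experts answer $d$ questions, and $M_{ik}$ is the probability that expert $i$ succeeds on question $k$. The isotonic model assumes that the experts can be ranked, so that a better expert is better on every question. Flammarion, Mao and Rigollet [7] found the optimal rate for reconstructing $M$ in this model. Pilliat, Carpentier and Verzelen [16] then attained it in polynomial time.

A complete ranking is a strong requirement. As the survey [2] points out, it may fail when experts have different fields of expertise. Some pairs of experts are then comparable and others are not, so that dominance is only a *partial* order. For instance, the experts may form several communities, or their performances may depend on several skills.

If this order were known, each column would be an isotonic regression problem. We ask what it costs, statistically and computationally, not to know it. There are $2^{\Theta(n^2)}$ partial orders on $n$ points, so a union bound over them gives nothing when $d=n$, even with unlimited computation. Moreover, comparing weighted row sums no longer establishes that one expert dominates another.

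We prove that for $d\ge n$ the cost is at most a polylogarithmic factor, whatever the order.

### 1.1 Problem formulation

Let $n\ge2$, $d\ge1$, $\lambda\in(0,1]$ and $M\in[0,1]^{n\times d}$. Following [16], we observe a Poisson number, with mean $\lambda nd$, of i.i.d. pairs $(x_\nu,y_\nu)$ such that
$$y_\nu=M_{x_\nu}+\varepsilon_\nu .\tag{1}$$
The position $x_\nu$ is uniform on $[n]\times[d]$, and $\mathbb E[e^{u\varepsilon_\nu}\mid x_\nu]\le e^{u^2/2}$ for all real $u$. This covers Bernoulli answers. Our results also hold in the Gaussian model
$$Y=M+\lambda^{-1/2}Z,\qquad Z_{ik}\ \text{i.i.d. }\mathcal N(0,1).\tag{2}$$

For a partial order $\preceq$ on $[n]$, let $\mathbb C(\preceq)$ be the set of $A\in[0,1]^{n\times d}$ such that $A_{ik}\le A_{jk}$ for all $k$ whenever $i\preceq j$. In the larger set $\mathbb C^{\pm}(\preceq)$, each column is either nondecreasing or nonincreasing. Our benchmark is
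$$\mathcal R^*(\preceq)=\inf_{\tilde M}\ \sup_{M\in\mathbb C(\preceq)}\mathbb E\|\tilde M-M\|_F^2 ,$$
where the noise is standard Gaussian and *the estimator $\tilde M$ may depend on $\preceq$*. The width of an order is the size of its largest antichain.

### 1.2 Past results and our contributions

For an unknown total order, [16] obtains the reconstruction risk $dn^{1/3}\lambda^{-2/3}+n/\lambda$ in polynomial time. For known partial orders, risk bounds are developed in [4, 5, 12], with optimal rates on grids and random designs.

For unknown partial orders, the general polynomial-time tools we know of are singular value thresholding [3] and neighborhood smoothing [22]. Their guarantees use only a low-rank or metric approximation of $M$.

We introduce an estimator $\hat M$ that takes no information on the order as input. Up to polylogarithmic factors, we prove the following.

1. For $d\ge n$ and every partial order, the maximum risk of $\hat M$ is at most $\mathcal R^*(\preceq)$. This follows from an oracle inequality that holds for arbitrary $M$.
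2. For all $n$ and $d$, the additional risk is at most $n(w\wedge\sqrt d)/\lambda$, where $w$ is the width. For $w=1$ we recover the reconstruction rate of [16].
3. In model (2), over the orders of width at most $\lceil\sqrt n\rceil$, polynomials of polylogarithmic degree have risk at least $nd\wedge(n\sqrt d/\lambda)$. This is evidence that the condition $d\ge n$ in the first point cannot be replaced by $d\ge n^\beta$ for any $\beta<1$.

| Unknown order | Singular value thresholding | $\hat M$ | Order known |
|---|---|---|---|
| Total | $n^{3/2}$ | $n^{4/3}$, as in [16] | $n^{4/3}$ |
| Width $w$, worst case | $w^{1/2}n^{3/2}$ | $w^{2/3}n^{4/3}$ | $w^{2/3}n^{4/3}$ |
| $p\ge2$ independent skills | $n^{2-1/(p+1)}$ | $n^{2-1/p}$ | $n^{2-1/p}$ |
| Arbitrary | – | $\mathcal R^*(\preceq)$ | $\mathcal R^*(\preceq)$ |

*Table 1. Rates for $n=d$ and $\lambda=1$, up to polylogarithmic factors. The second column is the bound given by the usual analysis, in which nearby rows are merged to obtain a low-rank approximation.*

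### 1.3 Implications for other models and related literature

The model contains nonparametric multidimensional item response theory. There $M_{ik}=F_k(\theta_i)$, where $\theta_i$ is an unobserved vector of skills and $F_k$ is an arbitrary monotone function. For independent skills and $d\ge n$, we reach the rate of [12] for *observed* covariates. Neither the skills nor their number is given to the procedure.

Other extensions of the isotonic model include sums of permuted bi-isotonic matrices [18] and tensors with one unknown permutation per axis [15]. In those works the form of the order is prescribed, and only permutations are unknown.

Our results concern the reconstruction of $M$. We do not output a partial order. We also do not improve the permutation rates of [16], or the rates in bi-isotonic models [10, 13, 14, 16].

### 1.4 Overview of our techniques

We keep an estimate $X$ and repeatedly project it onto a convex set that contains $M$ with high probability. By Pythagoras' inequality, the error decreases whenever the projection moves $X$. The main task is to show that $X$ is accurate if it barely moves.

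Suppose that $X$ underestimates expert $a$ on a set of questions. By monotonicity, this error persists for the experts above $a$ until $X$ catches up. The questions on which $X$ catches up between two experts can be read from two rows of $X$. A polynomial family of masks therefore localizes the error, and enumerating this family does not require the order. On a suitable mask, the error is large enough to violate one of the constraints.

This argument needs a long chain of blocks of badly estimated experts. If there is no such chain, a combinatorial lemma shows that their error is already of the order of $\mathcal R^*(\preceq)$ at most.

### 1.5 Notation

Set $L=\lceil\log_2(nd)\rceil+4$. The letters $c$ and $C$ denote positive numerical constants, and $x\lesssim_{\log}y$ means $x\le CL^Cy$. We write $A_i$ for the $i$-th row of $A$, and $A_P$ for the restriction of $A$ to the rows in $P$. The symbols $\odot$ and $\|\cdot\|$ stand for the entrywise product and the Euclidean norm.

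## 2. Results

### 2.1 Minimax lower bound when the order is known

Let $m\ge1$ be a real number and $t\ge1$ an integer. A set $S\subset[n]$ is **$(m,t)$-thin** if there is a nondecreasing map $\ell:S\to[t]$ such that
$$|\{j\in S:\ j\succeq i,\ \ell(j)=\ell(i)\}|\le m\qquad\text{for all }i\in S .$$
The level sets of $\ell$ are called layers. Let $\alpha(m,t)$ be the largest size of an $(m,t)$-thin set. For $m=1$, this is the largest size of a union of $t$ antichains, studied by Greene and Kleitman [11]. Define
$$\rho=\rho(\preceq,\lambda)=\max_{t\ge1}\ \frac{\alpha(t^2/\lambda,\,t)}{t^2}.\tag{3}$$

**Proposition 2.1.** *For every partial order, $\mathcal R^*(\preceq)\ge c\,d\rho/L^2$.*

This is a layered version of the antichain bound of [12], and it serves only as our benchmark. The idea is that each of $t$ layers has room for a perturbation of height $1/t$, which is hard to detect on $t^2/\lambda$ experts.

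### 2.2 Optimal reconstruction when the order is unknown

**Theorem 2.2.** *Let $\lambda\in(0,1]$, and let $\hat M$ be the randomized polynomial-time estimator of Section 3. It depends only on $n$, $d$, $\lambda$ and the data. For every $M\in[0,1]^{n\times d}$, every partial order $\preceq$, of width $w$, and every $A\in\mathbb C^\pm(\preceq)$,*
$$\mathbb E\|\hat M-M\|_F^2\ \lesssim_{\log}\ \|A-M\|_F^2+d\rho+n\psi,\qquad \psi:=\rho\wedge\frac w\lambda\wedge\frac{\sqrt d}\lambda .$$

Combining this with Proposition 2.1 gives our main conclusion.

**Corollary 2.3.** *If $d\ge n$, or more generally if $d\rho\ge n\psi$, then*
$$\sup_{M\in\mathbb C^\pm(\preceq)}\mathbb E\|\hat M-M\|_F^2\ \lesssim_{\log}\ \mathcal R^*(\preceq).$$

Thus, up to polylogarithmic factors, no partial order creates a computational-statistical gap when $d\ge n$. The constants do not depend on the order.

Theorem 2.2 makes no shape assumption on $M$. One may take for $\preceq$ the dominance order of $M$, with ties broken arbitrarily, or that of any nearby matrix.

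### 2.3 Bounded width and several latent skills

Let $\mathbb C_w$ be the union of the sets $\mathbb C(\preceq)$ over all orders of width at most $w$, where $w\in[n]$.

**Corollary 2.4.** *We have*
$$\sup_{M\in\mathbb C_w}\mathbb E\|\hat M-M\|_F^2\ \lesssim_{\log}\ d\,n^{1/3}\Big(\frac w\lambda\Big)^{2/3}+\frac{n\,(w\wedge\sqrt d)}\lambda .$$
*If $\lambda\ge w/n$, the first term is unavoidable up to polylogarithmic factors, even when the order is known.*

**Corollary 2.5.** *Fix $p\ge2$ and let $\lambda\in[1/n,1]$. Let $\theta_1,\dots,\theta_n$ be i.i.d. uniform on $[0,1]^p$, ordered coordinatewise. The following holds with probability at least $1-1/n$, with constants depending on $p$. For all coordinatewise nondecreasing $F_k:[0,1]^p\to[0,1]$ and $M_{ik}=F_k(\theta_i)$,*
$$\frac1{nd}\,\mathbb E\big[\|\hat M-M\|_F^2\mid\theta\big]\ \lesssim_{\log}\ (\lambda n)^{-1/p}+\Big[\frac nd(\lambda n)^{-1/p}\Big]\wedge\frac1{\lambda\sqrt d}.$$
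*Moreover, $nd(\lambda n)^{-1/p}\lesssim_{\log}\mathcal R^*(\preceq)$.*

By a quantile transformation, this covers independent skills with any continuous distributions. For $\lambda=1$, the rate is optimal as soon as $d\ge n^{2/p}$.

### 2.4 A low-degree barrier for tall matrices

**Theorem 2.6.** *Consider model (2), and let $\sqrt n\le w\le n$.*

*(i) If every entry of $\tilde M$ is a polynomial of degree at most $D$ in $Y$, then*
$$\sup_{M\in\mathbb C_w}\mathbb E\|\tilde M-M\|_F^2\ \ge\ \frac1{6(D+1)^{16}}\Big(nd\wedge\frac{n\sqrt d}\lambda\Big).$$

*(ii) An exponential-time estimator has maximum risk $\lesssim_{\log}dn^{1/3}(w/\lambda)^{2/3}+n/\lambda$ over $\mathbb C_w$.*

Take $w=\lceil\sqrt n\rceil$, $\lambda=d^{-1/2}$ and $d=\lfloor n^\beta\rfloor$ with $0<\beta<1$. The optimal risk per entry is then polynomially small. Yet polynomials of polylogarithmic degree improve on a constant estimator by at most a polylogarithmic factor.

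Part (i) adapts the clustering lower bound of Even, Giraud and Verzelen [6]. It is evidence of hardness, and not a lower bound against all polynomial-time algorithms. For $d<n$, we do not claim that Theorem 2.2 is sharp for each individual order.

## 3. Description of the procedure

### 3.1 Subsampling

Fix a large enough numerical integer $C_0$, and set
$$T=C_0L^7,\qquad\lambda_0=\frac\lambda{4T},\qquad\sigma^2=\frac{C_0L}{\lambda_0}.$$
Note that $1/\lambda\le\sigma^2\lesssim_{\log}1/\lambda$.

In model (1), assign each observation uniformly at random to one of $4T$ batches. For each batch, form the matrix with entries $\lambda_0^{-1}\sum_\nu y_\nu\mathbf 1\{x_\nu=(i,k)\}$. In model (2), use instead the $4T$ matrices $Y+\lambda_0^{-1/2}(G^{(u)}-\bar G)$, where the $G^{(u)}$ are independent standard Gaussian matrices and $\bar G$ is their average.

In both cases we get independent matrices with independent entries and mean $M$. Each round uses four new ones, denoted $Y^{(1)},\dots,Y^{(4)}$.

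### 3.2 Masks and test directions

Let $X\in[0,1]^{n\times d}$ be the current estimate, and let $\mathcal H=\{2^{-1},\dots,2^{-L}\}$.

**Masks.** For $h\in\mathcal H$, $s\in\{-1,1\}$ and $a,b\in[n]$, define
$$Q(a,b)=\{k:\ s(X_{bk}-X_{ak})>h\},\qquad Q(a,\infty)=[d].$$
The mask associated with $(h,s,a,b)$, where $b\in[n]\cup\{\infty\}$, is
$$W_{ik}=\mathbf 1\{k\in Q(a,b)\setminus Q(a,i)\}.$$
We call $a$ its anchor and $Q=Q(a,b)$ its set of questions. A *ball* is a set of the form $P=\{i:\|X_i-X_a\|\le z\}$ with $z\ge0$.

**Local means.** For each mask $W$, put
$$\hat g^{(u)}_i=W_i\odot(Y^{(u)}_i-X_i),\qquad\hat\Gamma_{ij}=\langle\hat g_i^{(1)},\hat g_j^{(2)}\rangle .$$
For each $i$, consider the nonempty sets
$$\mathcal N=\{j:\ \hat\Gamma_{jj}\le x,\ \hat\Gamma_{ij}\ge y\},\qquad x,y\in\mathbb R .$$
There are at most $n^2$ of them. Let $\hat g_{\mathcal N}$ be the average of $\hat g^{(3)}_j$ over $j\in\mathcal N$, clipped entrywise to $[-1,1]$.

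**Directions.** The family $\Phi\subset[-1,1]^d$ consists of all the indicators $\mathbf 1_{Q(a,b)}$ and all the vectors $W_i\odot\hat g_{\mathcal N}$.

### 3.3 Description of the update

Let $\mathcal K(X)$ be the convex set of matrices $X'\in[0,1]^{n\times d}$ that satisfy
$$|\langle Y^{(4)}_i-X'_i,\phi\rangle|\le\sigma\|\phi\|+\sigma^2\tag{4}$$
for all $i\in[n]$ and $\phi\in\Phi$, and
$$\big\|\big(W\odot(Y^{(4)}-X')\big)_P\big\|_{\rm op}\le\sigma\sqrt{|P|+|Q|}+\sigma^2\tag{5}$$
for all masks $W$ and all balls $P$ around the anchor of $W$.

> **Algorithm 1 (iterated masked projections).**
> 1. Set $X^{(0)}=0$.
> 2. For $\tau=0,\dots,T-1$, build $\mathcal K(X^{(\tau)})$ from four new batches. Let $X^{(\tau+1)}$ be the Frobenius projection of $X^{(\tau)}$ onto this set. If no feasible point is found, keep $X^{(\tau)}$.
> 3. Return $\hat M=X^{(T)}$.

Each projection is a convex program with polynomially many linear and operator norm constraints. Appendix A shows that the accuracy of the ellipsoid method suffices. We have not optimized the running time or the logarithmic factors.

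### 3.4 Toy example and relation to the literature

Consider a chain of experts and a set $J$ of questions. Suppose that, on $J$, the matrix $M$ jumps from 0 to 1 at expert $a$, whereas $X$ jumps only at a later expert $b$. The error is then a rectangle of ones. It may be invisible in the spectrum of the full residual. However, $J\subset Q(a,b)$, so (5) compares this rectangle with the noise on only $|Q(a,b)|$ columns and $|P|$ rows.

Reducing the set of questions before a spectral step is an idea from [13, 16]. In those works, the reduction relies on comparisons between experts that have already been certified. Here no comparison is certified, and all pairs of rows are tried.

Constraints on the residual are in the spirit of the Dantzig selector [1]. The decrease of the error resembles the energy argument of Frieze and Kannan [9]. The local means are a form of neighborhood smoothing [22], and they are needed only for the term $\sqrt d/\lambda$ in $\psi$.

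## 4. Chains of blocks in partial orders

This section is purely combinatorial. For an integer $m$, an **$m$-chain of length $t$** is a sequence of disjoint sets $B_1,\dots,B_t$ of size $m$ such that $i\preceq j$ whenever $i\in B_u$, $j\in B_v$ and $u<v$.

**Lemma 4.1.** *If every $m$-chain in $S\subset[n]$ has length at most $t$, where $t\ge0$, then $S$ is $(2m,(t+1)L)$-thin.*

The first half of the proof is the Mirsky-type argument used by Fox and Pham [8, Lemma 6]. The second half converts a bound on intervals into a bound of the same order on degrees.

*Proof.* For $i\in S$, let $\ell_0(i)\in\{0,\dots,t\}$ be the largest length of an $m$-chain in $S$ whose elements are all $\preceq i$. This map is nondecreasing. Suppose that $i\preceq j$ and $\ell_0(i)=\ell_0(j)$. Then fewer than $m$ elements $u\in S$ satisfy $i\prec u\preceq j$, since they would otherwise form an additional block. Hence the interval $[i,j]$ contains at most $m$ elements of $S$.

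Fix a level set $S_0$ of $\ell_0$, and define recursively
$$\deg_k(i)=|\{j\in S_k:j\succeq i\}|,\qquad S_{k+1}=\{i\in S_k:\deg_k(i)>2m\}.$$
For $i\in S_0$, count the pairs $(u,j)\in S_{k+1}\times S_k$ with $i\preceq u\preceq j$. This gives
$$2m\deg_{k+1}(i)\le m\deg_k(i).$$
Thus $\deg_L(i)\le n2^{-L}<1$, and $S_L$ is empty.

Each $S_{k+1}$ is downward closed in $S_k$. The sets $S_k\setminus S_{k+1}$, listed by decreasing $k$, are therefore ordered layers. In each of them, every element is below at most $2m$ elements. It remains to concatenate these layers over the level sets of $\ell_0$. ∎

**Lemma 4.2.** *We have $\rho\ge n\wedge\lfloor1/\lambda\rfloor$ and $\alpha(m,t)\le t\alpha(m,1)\le tmw$. If $m\ge1/\lambda$, then*
$$\alpha(m,t)\le4\rho\,\big(\lambda m\vee t\sqrt{\lambda m}\big),\qquad\alpha(m,t)\le4t\lambda m\,\Big(\rho\wedge\frac w\lambda\Big).$$

*Proof.* Any set of size at most $1/\lambda$ is $(1/\lambda,1)$-thin, which gives the first claim. By Dilworth's theorem, $[n]$ is a union of $w$ chains. Each of them meets a layer in at most $m$ points, which gives the second claim.

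Now let $u=\lceil\sqrt{\lambda m}\rceil\le2\sqrt{\lambda m}$. The $u\wedge t$ largest layers of an $(m,t)$-thin set form a $(u^2/\lambda,u)$-thin set. Hence $\alpha(m,t)(1\wedge u/t)\le\rho u^2$, which is the third claim. For $t=1$ it gives $\alpha(m,1)\le4\rho\lambda m$, and the last claim follows. ∎

## Appendix A. Proof of Theorem 2.2

### A.1 Control of the noise

Fix a round and condition on $X$. For a mask $W$, let $g_i=W_i\odot(M_i-X_i)$. Write $\bar g_{\mathcal N}$ for the average of the $g_j$ over a set $\mathcal N$.

**Lemma A.1.** *With probability at least $1-1/(Tnd)$, the following hold for all masks, all $i,j$, and all sets $\mathcal N$ of Section 3.2.*

*(a) $M$ satisfies (4) and (5), even with the right-hand sides halved.*

*(b) $|\hat\Gamma_{ij}-\langle g_i,g_j\rangle|\le5(\sigma^2\sqrt d+\sigma^4)$.*

*(c) If $|\mathcal N|\ge\sigma^2$, then $\|\hat g_{\mathcal N}-\bar g_{\mathcal N}\|^2\le4\sigma^2|Q|/|\mathcal N|$.*

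*Proof.* Let $Z=Z^{(u)}=Y^{(u)}-M$. In model (1), let $\Sigma$ be the sum of the $|y_\nu|$ falling in a given entry and batch. Since $\mathbb E[e^{|y_\nu|}\mid x_\nu]\le2e^{3/2}<9$, we have
$$\mathbb E\Sigma^p\le p!\,\mathbb E[e^\Sigma-1]\le p!\,(e^{8\lambda_0}-1)\le p!\,e^8\lambda_0 .$$
Therefore $\mathbb E|Z_{ik}|^p\le e^82^pp!\,\lambda_0^{1-p}$ for all integers $p\ge2$. This bound also holds in model (2).

We apply Bernstein's inequality and its matrix version [19, Theorem 6.2]. For the latter, the summands are the self-adjoint dilations of the matrices $Z_{ik}e_ie_k^T$. Their variance parameter is at most $C(|P|\vee|Q|)/\lambda_0$, and their scale is $2/\lambda_0$. For a fixed matrix $H$, and a fixed 0–1 matrix $W$ supported on $P\times Q$, we obtain
$$2|\langle Z,H\rangle|\le\sigma\|H\|_F+\sigma^2\max_{i,k}|H_{ik}|,\qquad2\|W\odot Z\|_{\rm op}\le\sigma\sqrt{|P|+|Q|}+\sigma^2.\tag{6}$$
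Each inequality fails with probability at most $2(n+d)e^{-cC_0L}$. We use (6) at most $2^{CL}$ times, always conditionally on the other batches. The union bound is therefore valid for large $C_0$.

Claim (a) is (6) for $Z^{(4)}$. For (c), apply (6) to the average of $W\odot Z^{(3)}$ over $\mathcal N$ in each column of $Q$. This average is at most $\sigma|\mathcal N|^{-1/2}+\sigma^2/|\mathcal N|\le2\sigma|\mathcal N|^{-1/2}$ in absolute value, and clipping cannot increase the error.

For (b), write
$$\hat\Gamma_{ij}-\langle g_i,g_j\rangle=\langle g_i,W_j\odot Z_j^{(2)}\rangle+\langle W_i\odot Z_i^{(1)},\hat g_j^{(2)}\rangle .$$
By (6), the first term is at most $\sigma\sqrt d+\sigma^2$ in absolute value. Also by (6), $\|\hat g_j^{(2)}\|\le\sqrt d+\sigma\sqrt{2d}+\sigma^2$ and $\|\hat g^{(2)}_j\|_\infty\le3\sigma^2$. A last application of (6), to $Z^{(1)}$, bounds the second term and gives (b). ∎

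### A.2 An estimate that barely moves is accurate

The next proposition is deterministic, and it is proved in Appendix B.

**Proposition A.2.** *On the event of Lemma A.1, for every $X'\in\mathcal K(X)$, every partial order and every $A\in\mathbb C^\pm(\preceq)$,*
$$\|A-X\|_F^2\le CL^6\big(\|A-M\|_F^2+\|X'-X\|_F^2\big)+CL^C(d\rho+n\psi).$$
*The constant multiplying $L^6$ does not depend on $C_0$.*

Suppose that the event of Lemma A.1 holds in every round, and let $e_\tau=\|X^{(\tau)}-M\|_F^2$. Since $M\in\mathcal K(X^{(\tau)})$, the projection satisfies
$$\|X^{(\tau+1)}-X^{(\tau)}\|_F^2\le e_\tau-e_{\tau+1}.\tag{7}$$
Proposition A.2 then gives $e_\tau\le\Theta+K(e_\tau-e_{\tau+1})$, where $K=CL^6$ and $\Theta\lesssim_{\log}\|A-M\|_F^2+d\rho+n\psi$. Equivalently,
$$e_{\tau+1}-\Theta\le(1-1/K)(e_\tau-\Theta).$$
For large $C_0$ we have $T\ge KL$, so $e_T\le\Theta+nd\,e^{-L}\le\Theta+1$. The complementary event contributes at most 1 to the risk. Since $\rho\ge1$, the risk bound follows.

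It remains to account for numerical accuracy. By Lemma A.1(a), $\mathcal K(X)$ contains every point of the cube within Frobenius distance $1/2$ of $M$. It therefore contains a ball of inverse polynomial radius. The ellipsoid method thus finds, in polynomial time, a feasible point within distance $(nd)^{-2}$ of the projection. This adds a numerical constant to the right side of (7), which is absorbed in $\Theta$. ∎

## Appendix B. Proof of Proposition A.2

If $\lambda<1/n$, then $\rho\ge n$ and there is nothing to prove. We assume $\lambda\ge1/n$, so that $\psi\ge1/(2\lambda)$ by Lemma 4.2. Set
$$\gamma^2=2^{-11}L^{-3},\qquad\eta=\gamma^2/64,$$
$$R=A-X,\qquad U=M-X',\qquad v_i=\|A_i-M_i\|+\|X'_i-X_i\| .$$
Both $R_i$ and $M_i-X_i$ are within distance $v_i$ of $U_i$. Since $M$ and $X'$ belong to $\mathcal K(X)$, all directions, masks and balls satisfy
$$|\langle U_i,\phi\rangle|\le2\sigma\|\phi\|+2\sigma^2,\qquad\|(W\odot U)_P\|_{\rm op}\le2\sigma\sqrt{|P|+|Q|}+2\sigma^2.\tag{8}$$

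Let $E=\|R\|_F^2$. We may assume that $E\ge4n$ and $\sum_iv_i^2\le\eta^2E/4$, since the proposition holds otherwise. We shall prove that $E\lesssim_{\log}d\rho+n\psi$.

### Step 1: A homogeneous set of badly estimated experts

Discard the rows with $\|R_i\|\le1$ and those with $v_i>\eta\|R_i\|$. Each of these two groups carries at most $E/4$.

In a remaining row, the entries with $|R_{ik}|<2^{1-L}$ carry at most half of $\|R_i\|^2$. Classify the other entries according to their sign $s$, the height $h\in\mathcal H$ such that $2h\le|R_{ik}|<4h$, and the direction of monotonicity of column $k$ of $A$. One of these $4L$ classes carries at least $\|R_i\|^2/(8L)$. Call it $J_i$.

Now classify the remaining rows according to the type of $J_i$ and the power of two $r$ such that $r/2<\|R_i\|\le r$. There are at most $4L^2$ classes. We obtain a set $S$ of rows, sharing $h$, $s$, $r$ and the direction, such that $E\le8L^2|S|r^2$ and, for all $i\in S$,
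$$\|R_i\|\le r,\qquad v_i\le\eta r,\qquad sR_{ik}\ge2h\ \text{ for }k\in J_i,\qquad h^2|J_i|\ge\frac{r^2}{512L}=4L^2\gamma^2r^2.\tag{9}$$
Note that $r\le2\sqrt d$. The arguments below are unaffected by changing the signs of all the matrices, so we take $s=1$.

### Step 2: Reduction to a long chain

Let $m=\lceil\sigma^2\eta^{-4}h^{-2}\rceil$, so that $1\le\lambda m\lesssim_{\log}h^{-2}$. Let $t_0$ be the largest length of an $m$-chain in $S$. By Lemma 4.1,
$$|S|\le\alpha\big(2m,(t_0+1)L\big).$$

If $t_0\le1/h$, Lemma 4.2 gives $|S|\lesssim_{\log}\rho/h^2$. Since $r^2\le512Lh^2d$ by (9), we get $E\lesssim_{\log}d\rho$, as required.

Assume now that $t_0>1/h\ge2$. Let $t=2^{q+1}$ be the largest power of two not exceeding $t_0$. Lemma 4.2 gives
$$|S|\lesssim_{\log}\frac{\rho t}h,\qquad|S|\lesssim_{\log}t\lambda m\Big(\rho\wedge\frac w\lambda\Big),\qquad|S|\le n .$$
It is therefore enough to prove that
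$$r^2\le\Lambda\Big[\sigma^2+\frac{hd}t+\sigma^2\Big(\frac n{mt}\wedge\sqrt d\Big)\Big],\tag{10}$$
where $\Lambda$ is a sufficiently large fixed power of $L$. Indeed, multiplying (10) by $|S|$ yields $E\lesssim_{\log}n/\lambda+d\rho+n\psi$.

**From now on, we assume that (10) fails.** In particular, $2\sigma\le\eta r$ and $32Lhd/t\le\eta^2r^2$. By (8) and (9), for all $i\in S$ and $\phi\in\Phi$,
$$|\langle R_i,\phi\rangle|\vee|\langle M_i-X_i,\phi\rangle|\le2\eta r\|\phi\|+\eta^2r^2.\tag{11}$$

Fix an $m$-chain $B_1,\dots,B_t$ in $S$. Reverse its numbering if necessary, so that the columns of $A$ in the sets $J_i$ are nondecreasing from one block to the next.

### Step 3: Choice of the anchor

For $a\in B_u$ with $u\le t/2$, and for $0\le j\le q$, define
$$I_j=B_{u+1}\cup\dots\cup B_{u+2^j},\qquad D_j=\max_{i\in I_j}\|A_i-A_a\|_1,\qquad\delta_j=\max_{i\in I_j}\|A_i-A_a\|,$$
$$P_j=\{i\in[n]:\ \|X_i-X_a\|\le\delta_j+2r\}.$$
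These objects depend on $a$. We have $|I_j|=2^jm$, and the ball $P_j$ contains $I_j$ by (9). We claim that some $a$ satisfies, for all $j$,
$$D_j\le8L\,\frac{2^jd}t,\qquad|P_j|\,\mathbf 1\{\delta_j>\eta r\}\le\frac{CL^2}{\eta^2}\,\frac{2^jn}t .\tag{12}$$

Fix $j$, and choose any $a_u\in B_u$ for each $u\le t/2$. Restrict $u$ to one residue class modulo $2^j+1$, and choose $i_u\in I_j(a_u)$. The sequence $a_u,i_u,a_{u'},i_{u'},\dots$ visits blocks with strictly increasing indices. Every column of $A$ is thus monotone along it. This has two consequences.

First, $\sum_u\|A_{i_u}-A_{a_u}\|_1\le d$. Hence $\sum_uD_j(a_u)\le d$.

Second, over any subfamily of the indices $u$, the sum of the $\|A_{i_u}-A_{a_u}\|^2$ is at most the squared distance between the first $A_{a_u}$ and the last $A_{i_u}$. To use this, let $i_u$ attain $\delta_j(a_u)$, and fix $i\in[n]$ and $z\ge\eta r$. Consider the indices $u$ such that $i\in P_j(a_u)$ and $z<\delta_j(a_u)\le2z$. For these indices, both $A_{a_u}$ and $A_{i_u}$ lie within distance $4z+3r\le7z/\eta$ of $X_i$. There are therefore at most $196/\eta^2$ of them.

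Since $\eta r\ge1$, at most $L$ dyadic values of $z$ are needed. Summing over $z$ and $i$, we get
$$\sum_u|P_j(a_u)|\,\mathbf 1\{\delta_j(a_u)>\eta r\}\le196Ln/\eta^2 .$$

Now sum over the residue classes, and average over the choice of the $a_u$. For $a$ uniform in $B_1\cup\dots\cup B_{t/2}$, this gives
$$\mathbb ED_j\le4\cdot\frac{2^jd}t,\qquad\mathbb E\big[|P_j|\mathbf 1\{\delta_j>\eta r\}\big]\le\frac{784L}{\eta^2}\cdot\frac{2^jn}t .$$
Divide each of these $2(q+1)\le2L$ variables by the bound on its mean. Their sum has mean at most $2L$, which proves (12). We fix such an anchor $a$ and write $J=J_a$.

### Step 4: A mask that captures the error

Define
$$f_j=\frac1{|I_j|}\sum_{b\in I_j}|J\cap Q(a,b)|\quad(0\le j\le q),\qquad f_{q+1}=|J| .$$

We first show that $f_j\le|J|/2$ if $j=0$ or $\delta_j\le\eta r$. Take $b\in I_j$, and put $\phi=\mathbf 1_{Q(a,b)}$ and $x=h\|\phi\|$. By the definition of $Q(a,b)$ and by (11),
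$$x^2\le h\langle X_b-X_a,\phi\rangle\le h\langle A_b-A_a,\phi\rangle+4\eta rx+\eta^2r^2 .$$
If $j=0$, the first term on the right is at most $hD_0\le\eta^2r^2$. If $\delta_j\le\eta r$, it is at most $\eta rx$. In both cases $x\le6\eta r$, and (9) yields $|Q(a,b)|\le|J|/2$.

Let $j_0$ be the largest index in $\{0,\dots,q\}$ such that $j_0=0$ or $\delta_{j_0}\le\eta r$. By telescoping, some $j\in\{j_0,\dots,q\}$ satisfies
$$f_{j+1}-f_j\ge|J|/(2L).$$
Put $I=I_j$, and choose $b$ and $P$ as follows.

- If $j<q$, take $b\in I_{j+1}$ with $|J\cap Q(a,b)|\ge f_{j+1}$, and take $P=P_{j+1}$. Note that $\delta_{j+1}>\eta r$.
- If $j=q$, take $b=\infty$ and $P=[n]$.

In both cases $P$ is a ball containing $I$. Let $W$ be the mask associated with $(h,1,a,b)$, and let $Q=Q(a,b)$. By construction,
$$\sum_{i\in I}\sum_{k\in J}W_{ik}\ge|I|(f_{j+1}-f_j)\ge\frac{|I||J|}{2L}.$$

Suppose that $(i,k)\in I\times J$ and $W_{ik}=1$. Then $X_{ik}\le X_{ak}+h$ by the definition of the mask, and $A_{ik}\ge A_{ak}$ by monotonicity. Hence $R_{ik}\ge R_{ak}-h\ge h$. Taking the inner product with $\mathbf 1_J/\sqrt{|J|}$ and using (9), we obtain
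$$\Big\|\frac1{|I|}\sum_{i\in I}W_i\odot R_i\Big\|\ge\frac{h\sqrt{|J|}}{2L}\ge\gamma r .\tag{13}$$

We next bound the size of the mask. If $j<q$, every $k\in Q$ satisfies $|A_{bk}-A_{ak}|>h/2$ or $|R_{bk}-R_{ak}|>h/2$. Thus $|Q|\le2D_{j+1}/h+16r^2/h^2$. If $j=q$, then $|Q|=d$, $|P|=n$ and $|I|=mt/2$. In both cases, (12) and the inequality $\sigma^2/m\le\eta^4h^2$ give
$$\frac{\sigma^2|Q|}{|I|}\le\eta^4\Big(\frac{32Lhd}t+16r^2\Big)\le17\eta^4r^2,\qquad\frac{|P|}{|I|}\le\frac{CL^2}{\eta^2}\,\frac n{mt}.\tag{14}$$

### Step 5: Contradiction when $n/(mt)\le\sqrt d$

Since (10) fails, (14) implies that $\sigma^2(|P|+|Q|)/|I|\le\eta^2r^2$, provided $\Lambda$ is large enough. Also $|I|\ge m\ge\sigma^2$. Combining (13) with the second inequality in (8), we get
$$(\gamma-\eta)r\le\Big\|\frac1{|I|}\sum_{i\in I}W_i\odot U_i\Big\|\le\frac{\|(W\odot U)_P\|_{\rm op}}{\sqrt{|I|}}\le2\eta r+2\sigma\le3\eta r .$$
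This contradicts $\eta=\gamma^2/64$.

### Step 6: Contradiction when $n/(mt)>\sqrt d$

Here the failure of (10) gives $\Lambda\sigma^2\sqrt d\le r^2\le4d$, so that $\sigma^2\le\sqrt d$. By Lemma A.1(b), every entry of $\hat\Gamma$ has error at most $10\sigma^2\sqrt d\le\gamma^2r^2/8$.

By (9) and (13), we have $\|g_i\|^2\le2r^2$ for $i\in I$, and $\|\bar g_I\|^2\ge3\gamma^2r^2/4$. Hence some $i\in I$ satisfies $\langle g_i,\bar g_I\rangle\ge3\gamma^2r^2/4$. All inner products $\langle g_i,g_{i'}\rangle$ with $i'\in I$ are at most $2r^2$. At least a fraction $\gamma^2/8$ of them must therefore be at least $\gamma^2r^2/2$. The corresponding indices belong to
$$\mathcal N=\{i':\ \hat\Gamma_{i'i'}\le3r^2,\ \hat\Gamma_{ii'}\ge3\gamma^2r^2/8\}.$$
Thus $|\mathcal N|\ge\eta|I|\ge\sigma^2$. Conversely, every $i'\in\mathcal N$ satisfies
$$\|g_{i'}\|\le2r,\qquad\langle g_i,g_{i'}\rangle\ge\gamma^2r^2/4=16\eta r^2 .$$

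By Lemma A.1(c) and (14),
$$\|\hat g_{\mathcal N}-\bar g_{\mathcal N}\|^2\le68\eta^3r^2\le\eta^2r^2 .$$
The direction $\phi=W_i\odot\hat g_{\mathcal N}\in\Phi$ therefore satisfies $\|\phi\|\le3r$ and
$$\langle M_i-X_i,\phi\rangle=\langle g_i,\hat g_{\mathcal N}\rangle\ge16\eta r^2-2\eta r^2=14\eta r^2 .$$
However, (11) bounds the same quantity by $7\eta r^2$. This contradiction proves (10), and with it the proposition. ∎

## Appendix C. Proofs of Corollaries 2.4 and 2.5

*Proof of Corollary 2.4.* By Lemma 4.2,
$$\rho\le\max_t\Big(\frac n{t^2}\wedge\frac{tw}\lambda\Big)\le n^{1/3}(w/\lambda)^{2/3},$$
and Theorem 2.2 gives the upper bound.

For $w$ mutually incomparable chains whose lengths differ by at most one, we have $\alpha(m,t)\ge(n\wedge tmw)/2$. Choosing $t=\lceil(\lambda n/w)^{1/3}\rceil$ gives $\rho\ge n^{1/3}(w/\lambda)^{2/3}/8$. We conclude with Proposition 2.1. ∎

*Proof of Corollary 2.5.* Constants may depend on $p$. For each $K\le n$, divide $[0,1]^p$ into $K^p$ equal cells. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, every cell of every such grid contains at most $C(nK^{-p}+L)$ points. We work on this event. For $1\le m\le n$, take $K=\lceil(n/m)^{1/p}\rceil$, so that each cell contains at most $CLm$ points.

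The cells are covered by at most $pK^{p-1}$ lines in the direction $(1,\dots,1)$. Consider an $(m,1)$-thin set and one of these lines. A point of the set in its lowest occupied cell is below all its points in the higher cells. The line therefore contains at most $m+CLm$ points of the set. Hence
$$\alpha(m,1)\le CL\,n^{1-1/p}m^{1/p},$$
and this bound is trivial for $m>n$. As $p\ge2$, we obtain
$$\rho\le\max_t\,t^{-1}\alpha(t^2/\lambda,1)\le CL\,n(\lambda n)^{-1/p}.$$

Conversely, take $m=1/\lambda$. Keep $\lfloor m\rfloor$ points in each cell, or all of them if there are fewer. At least $cn/L$ points are kept. Points in distinct cells with the same sum of indices are incomparable, and this sum takes at most $pK$ values. Thus
$$\rho\ge\alpha(1/\lambda,1)\ge cn(\lambda n)^{-1/p}/L .$$
Theorem 2.2 and Proposition 2.1 complete the proof. ∎

## Appendix D. Proof of the minimax lower bound

We prove Proposition 2.1. Let $\mathcal F\subset[0,1]^n$ be the convex set of nondecreasing vectors. Let $t$ attain the maximum in (3), and put $m=t^2/\lambda$. Let $S$ be an $(m,t)$-thin set of size $\rho t^2$, with layer map $\ell$. Write $j\sqsubseteq i$ if $j\preceq i$ and both lie in the same layer of $S$.

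**Step 1: Construction of a packing.** For some power of two $D$, at least $|S|/L$ elements $i\in S$ satisfy $D\le|\{j:j\sqsubseteq i\}|<2D$. Draw $V\subset S$ by keeping each element independently with probability $1/(2D)$. For each such $i$, with probability at least $1/(2e)$, exactly one $j\in V$ satisfies $j\sqsubseteq i$.

For $j\in V$, let $S_j$ be the set of $i\in S$ for which $j$ is the only element of $V$ with $j\sqsubseteq i$. These sets are disjoint, and thinness gives $|S_j|\le m$. We can fix $V$ so that
$$N:=\sum_{j\in V}|S_j|\ge|S|/(6L).$$

For $\xi\in\{0,1\}^V$, with the convention $\max\emptyset=0$, set
$$f_\xi(i)=\frac1t\Big(\ell(i)-1+\max_{j\in V,\ j\sqsubseteq i}\xi_j\Big),\qquad i\in S .$$
This function is nondecreasing on $S$. We extend it to an element of $\mathcal F$ by $f_\xi(i)=\max_{j\in S,\,j\preceq i}f_\xi(j)$. Then
$$\|f_\xi-f_{\xi'}\|^2\ge t^{-2}\sum_j|S_j|\mathbf 1\{\xi_j\ne\xi'_j\}.$$
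For uniform $\xi'$, Hoeffding's inequality shows that the last sum is at most $N/4$ with probability at most $e^{-N/(8m)}$. Put $\epsilon^2=N/(4t^2)\ge\rho/(24L)$. A greedy selection then yields at least $e^{N/(8m)}=e^{\lambda\epsilon^2/2}$ elements of $\mathcal F$ at mutual distances larger than $\epsilon$.

**Step 2: Localization.** We pass from global to local entropy as in Yang and Barron [20]. Let $\Pi$ be the largest size of a subset of $\mathcal F\cap\{f':\|f'-f\|\le z\}$ with mutual distances larger than $z/2$, over all $f\in\mathcal F$ and $z\ge\epsilon/2$.

Start from the radius $\sqrt n$ and halve it repeatedly. Since $\epsilon^2\ge1/(24L)$, this covers $\mathcal F$ by at most $\Pi^{CL}$ balls of radius at most $\epsilon/2$. Each ball contains at most one point of the packing. Hence $\Pi\ge2$ and $\log\Pi\ge c\lambda\epsilon^2/L$.

By convexity, we can shrink an extremal configuration toward its center until its radius $z'$ satisfies $z'^2=c'\epsilon^2/L$. In both observation models, the Kullback–Leibler divergence between two columns $f$ and $f'$ is $\lambda\|f-f'\|^2/2$. On the shrunken configuration, it is at most $2\lambda z'^2\le(\log\Pi)/10$ if $c'$ is small.

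Fano's inequality, or Pinsker's if $\Pi=2$, shows that the uniform prior on this configuration has Bayes risk at least $cz'^2\ge c\rho/L^2$. Finally, draw the $d$ columns independently from this prior. Their observations are independent, so the Bayes risks add up. ∎

## Appendix E. Proof of Theorem 2.6

**Proof of (i).** Let $z_1,\dots,z_n$ be independent uniform labels in $[w]$, and let $(\xi_{uk})$ be independent Rademacher variables. Define
$$\zeta_{ik}=\xi_{z_ik},\qquad M=\tfrac12+\vartheta\zeta,\qquad\vartheta^2=\frac1{4(D+1)^{16}}\Big(1\wedge\frac1{\lambda\sqrt d}\Big).$$
Rows with the same label are equal and can be arranged in a chain, so $M\in\mathbb C_w$. After rescaling, we observe $\mu\zeta+Z$, where $\mu^2=\lambda\vartheta^2$.

By Schramm and Wein [17, Theorem 2.2], every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(Y)-\zeta_{11})^2\ge1-\sum_{|\beta|\le D}\frac{\mu^{2|\beta|}\kappa_\beta^2}{\beta!}.\tag{15}$$
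Here $\beta$ ranges over multisets of entries, and $\kappa_\beta$ is the joint cumulant of $\zeta_{11}$ and the $\zeta_{ik}$ with $(i,k)\in\beta$. Suppose that these $b=|\beta|+1$ variables involve $p$ rows and $q$ columns.

As in [6], we apply the law of total cumulance given $z$. It expresses $\kappa_\beta$ as a sum, over the partitions of the $b$ variables, of joint cumulants of conditional cumulants. The conditional cumulant of a block vanishes unless the block has size at least two and lies in one column. In that case, it equals a Rademacher cumulant times the indicator that all rows of the block have the same label. In particular, $\kappa_\beta=0$ unless $b\ge2q$.

By independence, the joint cumulant of these indicators vanishes unless the blocks connect the $p$ rows. If they do, every product of moments in the moment–cumulant formula is at most $w^{-(p-1)}$. Indeed, its factors together impose at least $p-1$ independent equalities between labels.

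There are at most $b^b$ partitions. For $u$ variables, the absolute values of the coefficients in the moment–cumulant formula sum to at most $u^u$. Applying this both to the Rademacher cumulants and to the outer cumulant gives
$$|\kappa_\beta|\le b^{3b}w^{-(p-1)}.$$

At most $n^{p-1}d^{q-1}b^{2(b-1)}$ multisets have given parameters $(b,p,q)$. We also have $p\le b$, $q\le b/2$ and $n\le w^2$. The sum in (15) is therefore at most
$$\sum_{b=2}^{D+1}b^{8b}\mu^{2(b-1)}d^{b/2-1}\le\sum_{b\ge2}\big((D+1)^{16}\mu^2\sqrt d\big)^{b-1}\le\frac13 .$$
The same bound holds for every entry. The Bayes risk of $\tilde M$ is thus at least $2nd\vartheta^2/3$, which proves (i).

**Proof of (ii).** Split $Y$ into two independent copies as in Section 3.1. There are at most $n!\,2^n$ ways to divide $[n]$ into at most $w$ ordered lists. For each of them, use the first copy to compute the isotonic regression of each column on each list, clipped to $[0,1]$.

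By Dilworth's theorem, $M$ is isotonic on the lists of one of these divisions. On a list of length $N$, the risk per column is at most $C(N^{1/3}\lambda^{-2/3}+L/\lambda)$ by [21]. It is also at most $N$, and hence at most $CLN^{1/3}\lambda^{-2/3}$. By concavity, the total risk of this candidate is at most $CL\,dn^{1/3}(w/\lambda)^{2/3}$.

Now select the candidate closest to the second copy. By a Gaussian union bound, its risk is at most a constant times that of the best candidate, plus $C\log(n!\,2^n)/\lambda$. ∎
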